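\documentclass[11pt]{article}
\usepackage[hidelinks]{hyperref}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}

\newcommand{\pluspart}[1]{\left[#1\right]^{+}}
\newcommand{\DDID}{\textup{\textsf{DDID}}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LB}{\mathrm{LB}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\set}[2]{\left\{#1 \; \left|\;\; #2 \right.\right\}}

\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}

\title{Robust decision-dependent information discovery is easy to approximate over matroids, but not in general}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

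\begin{abstract}
We study robust combinatorial optimization with decision-dependent information discovery (DDID) under budget uncertainty, in which $q$ cost coefficients may be queried before a solution with at most $p$ items is chosen. This problem was recently shown to be NP-hard already for 2-selection. We determine how well it can be approximated. On the positive side, we give a 3-approximation algorithm whenever the solutions are the bases of a matroid, which includes spanning trees. The ratio improves to $1+O(p/q)$ for large $q$, and with $2p$ additional queries the optimal cost is matched in polynomial time. On the negative side, these three guarantees are best possible up to constants, even for spanning trees with equal deviations, and shortest paths admit no constant ratio. For arbitrary polynomially solvable nominal problems, the best ratio is $\Theta(\log p/\log\log p)$ when the deviations are equal and $\Theta(p)$ otherwise. The last lower bound assumes $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and the others $\mathrm{P}\neq\mathrm{NP}$. All our algorithms round the same linear relaxation.\\

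\noindent\textbf{Keywords:} robust optimization, DDID, budget uncertainty, approximation algorithms, matroids
\end{abstract}

\section{Introduction}

A decision maker who faces uncertain costs can often measure a few of them before acting. Vayanos, Georghiou and Yu~\cite{VGY} made the choice of these measurements part of a robust optimization model, which they called decision-dependent information discovery (\DDID). The model adds two stages to min-max robust optimization, and it is natural to ask how much of the tractability of the latter survives.

We consider the version with cost budget uncertainty and a bound $q$ on the number of queries. An instance has a nonempty feasibility set $\Y\subseteq 2^{[n]}$, rational nominal costs $c\geq0$, deviations $d>0$ and a budget $\Gamma>0$. Let $\Xi_\Gamma=\set{\xi\in\R^n}{0\leq\xi\leq d,\ \sum_i\xi_i/d_i\leq\Gamma}$, and let $\Xi_\Gamma(Q,\mu)$ consist of the vectors of $\Xi_\Gamma$ that agree with $\mu$ on $Q$. The problem is
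\begin{equation}
\label{eq:DDID}\tag{DDID-OPT}
\OPT_q:=\min_{Q\subseteq[n],\,|Q|\leq q}\Phi(Q),\qquad
\Phi(Q):=\max_{\mu\in\Xi_\Gamma}\ \min_{Y\in\Y}\ \max_{\xi\in\Xi_\Gamma(Q,\mu)}\ \sum_{i\in Y}(c_i+\xi_i).
\end{equation}
Thus the adversary commits to the costs of the queried items before $Y$ is chosen, and spends the rest of its budget afterwards. We write $p:=\max_{Y\in\Y}|Y|$ and assume $p\geq 1$. We also assume throughout that $\Y$ is \emph{easy-to-optimize}, that is, any linear function can be minimized over $\Y$ in polynomial time.

Most work on~\eqref{eq:DDID} has been computational. It includes $K$-adaptability heuristics~\cite{VGY}, a Benders decomposition~\cite{PGDT}, and the mixed-integer formulations of Omer, Poss and Rougier~\cite{OPR}, who also showed that $\Phi(Q)$ can be evaluated in polynomial time. For $q=0$, the problem is polynomially solvable by the theorem of Bertsimas and Sim~\cite{BS}. Chen, German, Omer and Poss~\cite{CGOP} asked whether that theorem extends to \DDID. They showed that it does not: the problem is NP-hard when $\Y$ consists of all pairs of items. They also gave polynomial algorithms for 1-selection, and for $p$-selection with equal deviations. Their reduction starts from a number partitioning problem and leaves only an exponentially small gap. It therefore does not tell whether a good query set can be found efficiently, and we are not aware of an earlier algorithm with a constant ratio for, say, spanning trees.

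The main contribution of this paper is that a good query set can be found for every matroid. If $\Y$ is the set of bases of a matroid of rank $p$, then for all $c$, $d$, $\Gamma$ and $q$ we compute in polynomial time
\begin{itemize}
\item a set of at most $q$ queries of cost at most $3\,\OPT_q$,
\item if $q>p$, a set of at most $q$ queries of cost at most $\frac{q+p}{q-p}\,\OPT_q$, and
\item a set of at most $q+2p$ queries of cost at most $\OPT_q$.
\end{itemize}
In particular, four additional queries overcome the hardness of 2-selection. The last two guarantees have analogues for assignments and paths, with the number of nodes in the role of the rank. The first does not extend to paths, for which we rule out every constant ratio. We also show that the problem has no polynomial-time approximation scheme for spanning trees with equal deviations, so the equal-deviation result of~\cite{CGOP} does not extend from uniform to graphic matroids. Finally, we find the order of the best ratio for arbitrary easy-to-optimize sets. There, equal deviations improve the ratio exponentially. Table~\ref{tab} summarizes the ratios.

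\begin{table}[ht]
\centering
\begin{tabular}{lllll}
\hline
$\Y$ & deviations & achievable ratio & unachievable ratio & Theorems\\
\hline
matroid bases & any & $3$ & $1+\epsilon$ & \ref{thm:matroid}, \ref{thm:tree}\\
matroid bases, $q\geq kp$ & any & $1+4/k$ & $1+\epsilon/k$ & \ref{thm:extra}, \ref{thm:matroid}, \ref{thm:tree}\\
easy-to-optimize & equal & $O(\log p/\log\log p)$ & $\epsilon\log p/\log\log p$ & \ref{thm:general}, \ref{thm:hard}\\
easy-to-optimize & any & $O(p)$ & $\epsilon p$ & \ref{thm:general}, \ref{thm:hard}\\
\hline
\end{tabular}
\caption{Polynomial-time approximability of~\eqref{eq:DDID}. Here $k\geq1$ is any integer and $\epsilon>0$ is an absolute constant. The last lower bound assumes $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the others $\mathrm{P}\neq\mathrm{NP}$.}
\label{tab}
\end{table}

The starting point is a probabilistic reading of the convexified formulation of~\cite{OPR}. The decision maker draws at random a solution together with the dual variable $\theta$ of~\cite{BS}, and querying an item moves an expectation inside a positive part. Each query therefore saves at most $\E\theta$. Keeping only this fact gives a linear relaxation with no query variables at all, and every algorithm below rounds it.

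Several neighboring models have been studied. When all items are queried, \eqref{eq:DDID} becomes robust optimization with randomized strategies, see for instance~\cite{KS}. Selection problems with information discovery and a discrete budget are treated in~\cite{CGP}, and the complexity of robust problems without queries is classified in~\cite{PKGH}. Queries on spanning trees also appear in explorable uncertainty~\cite{MMS}, where the goal is to certify an optimal tree and the number of queries is minimized. Our proofs use several standard tools: filtering~\cite{LV}, the sparsity of vertices of matroid polytopes with side constraints~\cite{GZ}, and exponential potentials~\cite{Rag}. The ideas behind the reductions are credited where they are used.

The paper is organized as follows. Section~\ref{sec:reformulation} reformulates $\Phi$ and introduces the relaxation. Section~\ref{sec:extra} rounds it with additional queries. Section~\ref{sec:matroid} gives the 3-approximation for matroids and the lower bounds for spanning trees. Section~\ref{sec:general} treats arbitrary easy-to-optimize sets.

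\section{Reformulation of \DDID}
\label{sec:reformulation}

Let $\chi^Y$ be the incidence vector of $Y$, and let $P$ be the convex hull of these vectors for $Y\in\Y$. For a vector $v$ and a set $S$, we write $v(S)=\sum_{i\in S}v_i$.

\subsection{Reformulation of $\Phi(Q)$}

A \emph{plan} is a random pair $(\theta,Y)\in\R_+\times\Y$ that takes finitely many values. Its parameters are
\[
t:=\E\theta,\qquad y_i:=\Pr(i\in Y),\qquad a_i:=\E\pluspart{d_i\chi^Y_i-\theta},\qquad b_i:=\pluspart{d_iy_i-t}.
\]
Jensen's inequality and $\theta\geq0$ give
\begin{equation}
\label{eq:ab}
b_i\leq a_i\leq d_iy_i\leq b_i+t .
\end{equation}
We let $\Theta:=\{0,d_1,\dots,d_n\}$, and denote by $d_{\min}$ and $d_{\max}$ the smallest and largest deviations.

\begin{proposition}
\label{prop:plan}
For every $Q\subseteq[n]$,
\begin{equation}
\label{eq:plan}
\Phi(Q)=\min_{\text{\rm plans}}\ \Gamma t+c^\top y+\sum_{i\in Q}b_i+\sum_{i\notin Q}a_i .
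\end{equation}
\end{proposition}
\begin{proof}
Write $x_i=\mu_i/d_i$ for $i\in Q$, so that $x$ ranges over $X=\set{x\in[0,1]^Q}{x(Q)\leq\Gamma}$. Dualizing the innermost maximization gives $\Phi(Q)=\max_{x\in X}\min_{\theta\geq0,\,Y\in\Y}f(x,\theta,Y)$, where
\[
f(x,\theta,Y)=c(Y)+\sum_{i\in Y\cap Q}d_ix_i+\theta\bigl(\Gamma-x(Q)\bigr)+\sum_{i\in Y\setminus Q}\pluspart{d_i-\theta}.
\]
The minimum over $\theta$ is attained in $\Theta$. For every plan,
\[
\E f(x,\theta,Y)=\Gamma t+c^\top y+\sum_{i\notin Q}a_i+\sum_{i\in Q}x_i(d_iy_i-t),
\]
and the last sum is at most $b(Q)$. This proves ``$\leq$'' in~\eqref{eq:plan}.

Since $f$ is affine in $x$ and $\Theta\times\Y$ is finite, the minimax theorem provides a plan such that $\Phi(Q)=\max_{x\in X}\E f(x,\theta,Y)$. By linear programming duality, there is $\lambda\geq0$ with
\[
\max_{x\in X}\sum_{i\in Q}x_i(d_iy_i-t)=\Gamma\lambda+\sum_{i\in Q}\pluspart{d_iy_i-t-\lambda}.
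\]
Increasing $\theta$ does not increase $a$, so the plan $(\theta+\lambda,Y)$ has cost at most $\Phi(Q)$ in~\eqref{eq:plan}.
\end{proof}

By~\eqref{eq:ab} and~\eqref{eq:plan}, adding items to $Q$ never increases $\Phi(Q)$. Hence~\eqref{eq:DDID} is equivalent to the version with $|Q|=q$ studied in~\cite{CGOP}.

\begin{observation}
\label{obs:Theta}
Every plan can be replaced by a plan with $\theta\in\Theta$ and the same $y$, which has either the same $t$ and no larger $a$, or a smaller $t$ and $a=b=0$.
\end{observation}
\begin{proof}
If $t>d_{\max}$, take $\theta=d_{\max}$. Otherwise replace $\theta$ by $\min\{\theta+\lambda,d_{\max}\}$, where $\lambda\geq0$ is chosen by continuity so as to preserve $t$. This does not increase $a$. Then round $\theta$ at random to one of its two neighbors in $\Theta$, preserving its mean conditionally on $(\theta,Y)$. This changes neither $t$ nor $a$, because each $\pluspart{d_i-\theta}$ is affine between consecutive points of $\Theta$.
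\end{proof}

\subsection{Linear relaxation}

Querying $q$ items saves no more than querying all of them, and by~\eqref{eq:ab} it saves no more than $qt$. This suggests the relaxation
\begin{equation}
\label{eq:LB}
\LB_q:=\min_{\text{plans}}\ \Gamma t+c^\top y+\zeta,\qquad\text{where}\quad
\zeta:=\max\Bigl\{\sum_{i\in[n]}b_i,\ \sum_{i\in[n]}a_i-qt\Bigr\}.
\end{equation}

\begin{proposition}
\label{prop:LB}
We have $\LB_q\leq\OPT_q$. Optimal plans for~\eqref{eq:plan} and~\eqref{eq:LB} can be computed in polynomial time.
\end{proposition}
\begin{proof}
If $|Q|\leq q$, then~\eqref{eq:ab} gives $\sum_{i\in Q}b_i+\sum_{i\notin Q}a_i\geq\zeta$ for every plan, which proves the inequality. By Observation~\ref{obs:Theta}, both minimizations can be restricted to $\theta\in\Theta$. The vector $(t,y,a)$ then ranges over the convex hull of the vectors of the deterministic plans $(\theta,Y)\in\Theta\times\Y$. A linear function is minimized over this polytope by solving $|\Theta|$ nominal problems. Both objectives are linearized with at most $n+1$ additional variables. The equivalence of optimization and separation~\cite{GLS} therefore yields an optimal point, together with a convex decomposition into vertices, in polynomial time.
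\end{proof}

All our algorithms start from an optimal plan for~\eqref{eq:LB}, with parameters $t,y,a,b,\zeta$. If $t=0$, then $a=b$ and $\Phi(\emptyset)\leq\LB_q$, so that $Q=\emptyset$ meets all our guarantees. We therefore assume $t>0$ in the algorithms.

\subsection{Splitting the deviations}

We split each deviation into a part $\delta_i$, against which we protect ourselves, and a part $d_i-\delta_i$, which we add to the nominal cost. The first lemma bounds the cost of a query set in terms of such a split, and the second one constructs a split.

\begin{lemma}
\label{lem:cert}
Let $0\leq\delta\leq d$, $x\in P$ and $T\geq\max_i\delta_ix_i$. If $Q$ contains every item $i$ with $x_i>0$ and $\delta_i>T$, then $\Phi(Q)\leq\Gamma T+(c+d-\delta)^\top x$.
\end{lemma}
\begin{proof}
Use in~\eqref{eq:plan} a plan with $\theta=T$ and $\E\chi^Y=x$. An item $i\in Q$ contributes $\pluspart{d_ix_i-T}\leq(d_i-\delta_i)x_i$. An item $i\notin Q$ contributes $x_i\pluspart{d_i-T}$, which is at most $(d_i-\delta_i)x_i$ because $x_i=0$ or $\delta_i\leq T$.
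\end{proof}

\begin{lemma}
\label{lem:split}
Let $x\in P$, $I\subseteq[n]$, $T>0$ and $k\geq0$. Suppose that $\sum_{i\in I}\pluspart{d_ix_i-T}$ and $\sum_{i\in I}d_ix_i-kT$ are both at most $\zeta'$. Then we can compute $0\leq\delta\leq d$, with $\delta_i=d_i$ for $i\notin I$, such that
\[
\delta_ix_i\leq T\quad\forall i\in I,\qquad\sum_{i\in I}\delta_ix_i\leq kT,\qquad(d-\delta)^\top x\leq\zeta'.
\]
\end{lemma}
\begin{proof}
For $i\in I$, set $\delta_i=\alpha\min\{d_i,T/x_i\}$, where $T/0=\infty$ and $\alpha\in[0,1]$ is the largest value for which $\sum_{i\in I}\delta_ix_i\leq kT$. Then $(d-\delta)^\top x$ equals $\sum_{i\in I}\pluspart{d_ix_i-T}$ if $\alpha=1$, and $\sum_{i\in I}d_ix_i-kT$ otherwise.
\end{proof}

The next result removes the correlation between $\theta$ and $Y$. It loses a factor $3/2$ in the cost and nothing in the query budget.

\begin{proposition}
\label{prop:filter}
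We can compute in polynomial time $T>0$, $0\leq\delta\leq d$ and $x\in P$ such that, with $H:=\set{i}{\delta_i>2T}$ and $w:=c+d-\delta$,
\[
\delta_ix_i\leq T\quad\forall i\in H,\qquad\sum_{i\in H}\delta_ix_i\leq qT,\qquad\Gamma T+w^\top x\leq\tfrac32\LB_q .
\]
\end{proposition}
\begin{proof}
Let $\omega:=\pluspart{3t-\theta}$ and $x:=\E[\omega\chi^Y]/\E\omega$. Since $0\leq\omega\leq3t$ and $\E\omega\geq2t$, we have $x\in P$ and $x\leq\frac32y$. Let $T:=\frac32t$ and $I:=\set{i}{d_i>3t}$. For $i\in I$,
\[
\omega d_i=\pluspart{3td_i-\theta d_i}\leq3t\pluspart{d_i-\theta},
\]
so that $d_ix_i\leq\frac32a_i$. It follows that
\[
\sum_{i\in I}\pluspart{d_ix_i-T}\leq\tfrac32\sum_{i\in[n]}b_i\leq\tfrac32\zeta,\qquad
\sum_{i\in I}d_ix_i-qT\leq\tfrac32\Bigl(\sum_{i\in[n]}a_i-qt\Bigr)\leq\tfrac32\zeta .
\]
Apply Lemma~\ref{lem:split} with $k=q$ and $\zeta'=\frac32\zeta$. Then $H\subseteq I$, and $\Gamma T+w^\top x\leq\frac32(\Gamma t+c^\top y+\zeta)$.
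\end{proof}

\section{\DDID\ with additional queries}
\label{sec:extra}

For a face $F$ of $P$, let $\supp F$ be the set of coordinates that do not vanish identically on $F$. We define
\[
\kappa:=\max\set{|\supp F|-\dim F}{F\text{ is a nonempty face of }P}.
\]
For classical nominal problems, this parameter is much smaller than $n$. We refer to~\cite{Sch} for the facts on matroids used here and in the next section.

\begin{observation}
\label{obs:kappa}
If $P=\set{x\geq0}{Bx=h}$, then $\kappa\leq\operatorname{rank}B$. If $\Y$ is the set of bases of a matroid, then $\kappa\leq p$.
\end{observation}
\begin{proof}
In the first case, $|\supp F|-\dim F$ is the rank of the columns of $B$ indexed by $\supp F$. In the second case, fix a basis $Y$ in $F$. For $i\in\supp F\setminus Y$, take a basis $Y'$ in $F$ that contains $i$. By the symmetric exchange property, there is $j\in Y\setminus Y'$ such that $Y+i-j$ and $Y'-i+j$ are bases. They have the same midpoint as $Y$ and $Y'$, so both lie in $F$. The $|\supp F|-p$ directions $\chi^{Y+i-j}-\chi^Y$ obtained in this way are linearly independent.
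\end{proof}

Given $T>0$, a split $\delta$ with $w=c+d-\delta$, a set $H\subseteq[n]$ and an integer $k\geq0$, we consider the linear program
\begin{equation}
\label{eq:LP}
\min\Bigl\{w^\top x\ \Bigm|\ x\in P,\quad\delta_ix_i\leq T\ \ \forall i\in H,\quad\sum_{i\in H}\delta_ix_i\leq kT\Bigr\}.
\end{equation}
If it is feasible, an optimal vertex can be computed in polynomial time~\cite{GLS}. We call $i$ \emph{saturated} if $i\in H$ and $\delta_ix_i=T$. At most $k$ items are saturated.

\begin{theorem}
\label{thm:extra}
For every integer $1\leq k\leq q+p$, we can compute in polynomial time a set $Q$ such that
\[
|Q|\leq k+\kappa\qquad\text{and}\qquad\Phi(Q)\leq\frac{q+p}{k}\,\LB_q .
\]
\end{theorem}
\begin{proof}
Let $T:=\frac{q+p}{k}t\geq t$. We have $\sum_i\pluspart{d_iy_i-T}\leq\sum_ib_i\leq\zeta$. Moreover, $d(Y)\leq\sum_{i\in Y}\pluspart{d_i-\theta}+p\theta$, so taking expectations gives
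\[
\sum_{i\in[n]}d_iy_i\leq\sum_{i\in[n]}a_i+pt\leq\zeta+(q+p)t=\zeta+kT .
\]
Lemma~\ref{lem:split} with $I=[n]$ provides a split for which $y$ is feasible in~\eqref{eq:LP} with $H=[n]$, and $w^\top y\leq c^\top y+\zeta$. Let $x$ be an optimal vertex of~\eqref{eq:LP}, and let $Q:=\supp x$. By Lemma~\ref{lem:cert},
\[
\Phi(Q)\leq\Gamma T+c^\top y+\zeta\leq\frac{q+p}{k}\LB_q.
\]

Let $F$ be the smallest face of $P$ containing $x$, so that $Q=\supp F$. Since $x$ is a vertex of~\eqref{eq:LP}, $\dim F$ is at most the rank, on the coordinates in $Q$, of the side constraints that are tight at $x$. If fewer than $k$ items are saturated, at most $k$ side constraints are tight. If $k$ items are saturated, all other items of $Q$ have $\delta_i=0$, so on $Q$ the last constraint is the sum of the $k$ other tight ones. In both cases $\dim F\leq k$, and thus $|Q|\leq k+\kappa$.
\end{proof}

The choices $k=q+p$ and $k=q-\kappa$ give the following.

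\begin{corollary}
\label{cor:extra}
Given $\kappa$, or any upper bound in its place, we can compute in polynomial time
\begin{enumerate}
\item[i.] a set of at most $q+p+\kappa$ queries of cost at most $\OPT_q$;
\item[ii.] if $q>\kappa$, a set of at most $q$ queries of cost at most $\frac{q+p}{q-\kappa}\OPT_q$.
\end{enumerate}
\end{corollary}

By Observation~\ref{obs:kappa}, the optimal cost is thus matched with $2p$ additional queries for matroids, $3p$ for the assignment problem, and $2\nu$ for paths in an acyclic digraph with $\nu$ nodes.

\section{\DDID\ over matroids}
\label{sec:matroid}

Corollary~\ref{cor:extra} gives no ratio when $q\leq p$, that is, when we can query at most as many items as a single solution contains. We now cover all values of $q$. In this section, $\Y$ is the set of bases of a matroid with rank function $r$, so that
\[
P=\set{x\geq0}{x(A)\leq r(A)\ \ \forall A\subseteq[n],\quad x([n])=p}.
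\]

\subsection{Approximation algorithm}

Fix $x\in P$ and let $S:=\supp x$. A set $A$ is \emph{tight} if $x(A)=r(A)$. By submodularity, tight sets are closed under union and intersection, and $S$ is tight. Take a maximal chain $\emptyset=C_0\subset C_1\subset\dots\subset C_m=S$ of tight subsets of $S$, which can be found by submodular function minimization. We call the sets $D_j:=C_j\setminus C_{j-1}$ the \emph{blocks} of $x$. If $A$ is tight, so is $C_{j-1}\cup(A\cap C_j)$. By maximality, every tight set therefore either contains or avoids each block.

We first show that a vertex of~\eqref{eq:LP} exceeds the query budget by at most one item per block. We then show that these items can all be deleted at once, at the price of doubling $x$.

\begin{lemma}
\label{lem:count}
If $x$ is a vertex of~\eqref{eq:LP} and $\delta_i>0$ for all $i\in H$, then $\sum_{j}\pluspart{|D_j\cap H|-1}\leq k$.
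\end{lemma}
\begin{proof}
Let $s$ be the number of saturated items. If $s=k$, then $S\cap H$ consists of these $k$ items and we are done. Suppose that $s\leq k-1$, and let $f_j$ be the number of unsaturated items in $D_j$.

Consider the vectors $g$ that are supported on the unsaturated items of $S$ and satisfy $g(D_j)=0$ for all $j$. They form a space of dimension $\sum_j\pluspart{f_j-1}$, and they satisfy $g(A)=0$ for every tight set $A$. If the dimension were at least two, some nonzero $g$ would also satisfy $\sum_{i\in H}\delta_ig_i=0$. Then $x\pm\epsilon g$ would be feasible for small $\epsilon>0$, which is impossible at a vertex. Hence
\[
\sum_j\pluspart{|D_j\cap H|-1}\leq s+\sum_j\pluspart{f_j-1}\leq s+1\leq k .\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:delete}
Let $x\in P$, and let $Z\subseteq S$ contain at most one item of each block, with $x_i\leq\frac12$ for all $i\in Z$. Then there is $x'\in P$ such that $x'\leq2x$ and $x'_i=0$ for all $i\in Z$.
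\end{lemma}
\begin{proof}
Let $u_i=0$ for $i\in Z$ and $u_i=2x_i$ otherwise. By Edmonds' min-max formula, the largest value of $x'([n])$ over the vectors $x'\leq u$ of the independent set polytope is $\min_A\bigl(r(A)+u([n]\setminus A)\bigr)$. It therefore suffices to prove $u([n]\setminus A)\geq p-r(A)$ for every $A\subseteq[n]$.

Let $A_j:=C_{j-1}\cup(A\cap D_j)$ and $k_j:=r(C_j)-r(A_j)$. Since $C_j$ is tight,
\[
x(D_j\setminus A)=x(C_j)-x(A_j)\geq k_j .
\]
Thus $u(D_j\setminus A)\geq\max\{0,2k_j-1\}\geq k_j$, because $k_j$ is a nonnegative integer. Submodularity, applied to $C_j$ and $A\cup C_{j-1}$, gives $k_j\geq r(A\cup C_j)-r(A\cup C_{j-1})$. Summing over $j$, we obtain $u([n]\setminus A)\geq r(A\cup S)-r(A)=p-r(A)$.
\end{proof}

\begin{theorem}
\label{thm:matroid}
If $\Y$ is the set of bases of a matroid, we can compute in polynomial time a set $Q$ such that $|Q|\leq q$ and $\Phi(Q)\leq3\,\LB_q\leq3\,\OPT_q$.
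\end{theorem}
\begin{proof}
Take $T$, $\delta$, $H$ and $w$ from Proposition~\ref{prop:filter}, and let $x$ be an optimal vertex of~\eqref{eq:LP} with $k=q$. Then $\Gamma T+w^\top x\leq\frac32\LB_q$. Every $i\in H$ satisfies $x_i\leq T/\delta_i<\frac12$.

Form $Z$ by picking one item of $H$ in each block that meets $H$. Compute by linear programming a vector $x'$ as in Lemma~\ref{lem:delete}, and let $Q:=(S\cap H)\setminus Z$. Lemma~\ref{lem:count} gives $|Q|\leq q$.

For $i\in H$ we have $\delta_ix'_i\leq2\delta_ix_i\leq2T$, and for $i\notin H$ we have $\delta_ix'_i\leq\delta_i\leq2T$. Every item with $x'_i>0$ and $\delta_i>2T$ belongs to $Q$. Lemma~\ref{lem:cert} thus applies to $x'$ and $2T$. Since $w\geq0$, it yields
\[
\Phi(Q)\leq2\Gamma T+w^\top x'\leq2(\Gamma T+w^\top x)\leq3\,\LB_q .\qedhere
\]
\end{proof}

\begin{remark}
We do not know the best constant, but no rounding of~\eqref{eq:LB} can give less than $2$. Take $p$ disjoint pairs of items, let a basis contain one item of each pair, and set $c=0$, $d_i=1$, $\Gamma=1$ and $q=p-1$. Some pair is never queried, so $\OPT_q=1$. Consider the plan that uses the first item of every pair and $\theta=1$ with probability $p/(2p-1)$, and the second item of every pair and $\theta=0$ otherwise. It has $\zeta=0$, so $\LB_q\leq p/(2p-1)$.
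\end{remark}

\subsection{Hardness for spanning trees}

We reduce from the problem of packing vertex-disjoint paths on three vertices, called \emph{3-paths} below. The gap version that we need follows from a gadget of the classical type used for partition problems in~\cite{GJ}.

\begin{lemma}
\label{lem:P3}
There are constants $\Delta\geq3$ and $\eta>0$ for which the following is NP-hard. Given a simple graph with maximum degree at most $\Delta$ and $N$ vertices, $N$ a multiple of $3$, distinguish the case where disjoint 3-paths cover all vertices from the case where any disjoint 3-paths miss more than $\eta N$ vertices.
\end{lemma}
\begin{proof}
Petrank~\cite{Pet} proved that there are constants $\Delta\geq3$ and $\eta_0>0$ with the following property. For instances of three-dimensional matching in which each element lies in at most $\Delta$ triples, it is NP-hard to distinguish those with a perfect matching from those in which every matching misses more than a fraction $\eta_0$ of the elements.

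Create a vertex for each element. For each triple $\{x_1,x_2,x_3\}$, add a gadget with nine vertices $u_j,v_j,w_j$, $j\in[3]$, the edges $v_jx_j$, $v_ju_j$, $v_jw_j$, and the path $w_1w_2w_3$. The number $N$ of vertices is a multiple of $3$ and is linear in the number of elements. A perfect matching yields a cover: use $u_jv_jx_j$, $j\in[3]$, and $w_1w_2w_3$ for its triples, and $u_jv_jw_j$, $j\in[3]$, for the others.

Conversely, suppose that disjoint 3-paths miss at most $\eta N$ vertices. In a fully covered gadget, the leaf $u_j$ lies on $u_jv_jx_j$ or on $u_jv_jw_j$. In the first case, $w_j$ can only lie on $w_1w_2w_3$. Such a gadget therefore covers all or none of its three elements, and those that cover all form a matching. An element missed by this matching is uncovered, or is adjacent to a gadget that is not fully covered. There are at most $4\eta N$ such elements, and the lemma follows for small $\eta$.
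\end{proof}

Let $G=(V,E)$ be a graph as in Lemma~\ref{lem:P3}, and fix an integer $k\geq2$. Add a root, and join it to each $v\in V$ by $k$ parallel edges, which we call \emph{spokes}. Let $\Y$ be the set of spanning trees of this multigraph, so that $p=N$. All deviations equal $1$. Spokes have nominal cost $0$, and edges of $E$ have nominal cost $\frac12$. We set
\[
q:=\bigl(k-\tfrac13\bigr)N,\qquad\Gamma:=\tfrac34kN,\qquad K:=k+\tfrac23,\qquad z:=\frac{\Gamma+N/3}{K}\leq N .
\]

\begin{proposition}
\label{prop:yes}
If disjoint 3-paths cover $V$, then $\OPT_q\leq z$.
\end{proposition}
\begin{proof}
Let $Q$ consist of the edges of the paths and of $k-1$ spokes at each vertex, so that $|Q|=q$. Each path, together with the root, induces $3k-1$ edges of $Q$. The constant vector $3/(3k-1)$ lies in the spanning tree polytope of this subgraph. Indeed, $j\in[3]$ vertices of the path induce at most $j-1$ edges, and together with the root they induce at most $jk-1\leq j(3k-1)/3$ edges. Hence there is a random spanning tree within $Q$ that uses each edge of $Q$ with probability $3/(3k-1)=1/(K-1)$.

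With probability $1-1/K$, use this tree and $\theta=0$. Otherwise, use the $N$ unqueried spokes and $\theta=1$. Then $t=1/K$, and $y_i=t$ for every edge that is used. Thus $b=0$, and $a_i=0$ outside $Q$. By~\eqref{eq:plan}, $\Phi(Q)\leq\Gamma t+\frac12\cdot\frac{2N}{3}t=z$.
\end{proof}

\begin{proposition}
\label{prop:no}
Let $0<\epsilon\leq10^{-3}$. If $|Q|\leq q+\epsilon N$ and $\Phi(Q)\leq z+\epsilon N/k$ for some $Q$, then $G$ contains disjoint 3-paths that miss at most $7200\Delta\epsilon N$ vertices.
\end{proposition}
\begin{proof}
By adding queries, we may assume $|Q|\geq q$. Take an optimal plan for~\eqref{eq:plan} with $\theta\in\{0,1\}$. Then $a_i=\Pr(i\in Y,\theta=0)$ and $\sum_ia_i=(1-t)N$. Let $s_v$ be the sum of $y$ over the spokes at $v$, so that $\sum_vs_v=N-y(E)$. We introduce the slacks
\[
\Lambda_1:=\sum_{i\in Q}(t-a_i+b_i),\qquad\Lambda_2:=\sum_{v\in V}\pluspart{kt-s_v},
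\]
all of whose terms are nonnegative by~\eqref{eq:ab}.

\medskip
\noindent\textbf{(a) Bounds on $t$ and on the slacks.} Let $\phi:=\Phi(Q)-\Gamma t-\frac12y(E)\geq0$. From~\eqref{eq:plan} and~\eqref{eq:ab},
\begin{align}
\phi&=(1-t)N-|Q|t+\Lambda_1\geq N-KNt-\epsilon Nt+\Lambda_1,\label{eq:A}\\
\phi&\geq\sum_ib_i\geq\sum_{v\in V}\pluspart{s_v-kt}=N-y(E)-kNt+\Lambda_2.\label{eq:B}
\end{align}
Write $t=1/K+\tau$. Averaging~\eqref{eq:B} first with $\phi\geq0$, and then with~\eqref{eq:A}, eliminates $y(E)$ and gives
\[
\Phi(Q)-z\geq\tfrac k4N\tau,\qquad
\Phi(Q)-z\geq-\bigl(\tfrac k4+\tfrac13\bigr)N\tau+\tfrac12(\Lambda_1+\Lambda_2-\epsilon Nt).
\]
Note that $K\leq4k/3$. The first inequality yields $\tau\leq4\epsilon/k^2$, hence $t\leq1/k$. The second then yields $\tau\geq-6\epsilon/k^2$ and $\Lambda_1+\Lambda_2\leq7\epsilon N/k$. In particular $t\geq2/(3k)$. Since $1/t-K=-\tau K/t\leq12\epsilon$, we conclude that
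\begin{equation}
\label{eq:pinned}
1/t\leq k+0.68,\qquad\Lambda_1+\Lambda_2\leq11\epsilon Nt .
\end{equation}

\medskip
\noindent\textbf{(b) Many edges of $G$ are queried.} A tree contains at most one spoke at $v$, so the values $a_i$ of these spokes sum to at most $1-t$. If all $k$ of them are queried, they contribute at least $kt-(1-t)\geq0.32t$ to $\Lambda_1$. By~\eqref{eq:pinned}, this happens for at most $35\epsilon N$ vertices. Therefore $|Q\cap E|\geq\frac23N-35\epsilon N$.

Remove from $Q\cap E$ the edges with $y_i<0.99t$, and the edges incident to a vertex with $s_v<(k-0.01)t$. Since $a_i\leq y_i$, each edge of the first kind contributes more than $0.01t$ to $\Lambda_1$. Each vertex of the second kind contributes more than $0.01t$ to $\Lambda_2$. So at most $1100\Delta\epsilon N$ edges are removed, and the remaining set $E'$ satisfies $|E'|\geq\frac23N-1200\Delta\epsilon N$.

\medskip
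\noindent\textbf{(c) Structure of $E'$.} Suppose that three edges of $E'$ form a connected graph, on $j\leq4$ vertices. A tree has at most $j$ edges within these vertices and the root, so $j(k-0.01)t+2.97t\leq j$. This gives $1/t\geq k+0.73$, contradicting~\eqref{eq:pinned}. Hence the components formed by $E'$ are $n_1$ single edges and $n_2$ 3-paths, with $n_1+2n_2=|E'|$ and $2n_1+3n_2\leq N$. It follows that $n_2\geq2|E'|-N\geq N/3-2400\Delta\epsilon N$.
\end{proof}

\begin{theorem}
\label{thm:tree}
There is a constant $\epsilon>0$ such that the following holds for every integer $k\geq2$. On spanning tree instances with $d_i=1$, $c_i\in\{0,\frac12\}$ and $q=(k-\frac13)p$, it is NP-hard to find a set $Q$ with
\[
|Q|\leq q+\epsilon p\qquad\text{and}\qquad\Phi(Q)\leq\Bigl(1+\frac{\epsilon}{k}\Bigr)\OPT_q .
\]
\end{theorem}
\begin{proof}
Let $\epsilon:=\min\{10^{-3},\eta/(7200\Delta)\}$. Given such a set $Q$, compute $\Phi(Q)$. In the first case of Lemma~\ref{lem:P3}, Proposition~\ref{prop:yes} gives $\Phi(Q)\leq z+\epsilon N/k$. In the second case, Proposition~\ref{prop:no} excludes this inequality.
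\end{proof}

\begin{corollary}
Assume $\mathrm{P}\neq\mathrm{NP}$. Over matroids, the number of additional queries needed to match $\OPT_q$ in polynomial time is $\Theta(p)$. For every integer $k\geq1$, the best polynomial-time ratio on instances with $q\geq kp$ is $1+\Theta(1/k)$.
\end{corollary}
\begin{proof}
Corollary~\ref{cor:extra} and Theorem~\ref{thm:matroid} give the upper bounds $2p$ and $1+4/k$. The lower bounds follow from Theorem~\ref{thm:tree}, applied with $k+1$.
\end{proof}

\section{\DDID\ beyond matroids}
\label{sec:general}

\subsection{Approximation algorithm}

Without an exchange property, we can no longer delete single items. Instead we pick whole solutions one at a time, while keeping their overlaps small.

\begin{theorem}
\label{thm:general}
For every easy-to-optimize set $\Y$, we can compute in polynomial time a set $Q$ with $|Q|\leq q$ and $\Phi(Q)\leq O(p)\,\LB_q$. If all deviations are equal, the factor improves to $O(\log p/\log\log p)$.
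\end{theorem}
\begin{proof}
Take $T$, $\delta$, $x$, $H$ and $w$ from Proposition~\ref{prop:filter}. Let $Y\in\Y$ be a random solution with $\E\chi^Y=x$ that takes polynomially many values. Let $\alpha$ be uniform on $[0,1]$ and independent of $Y$, and define
\[
S:=\set{i\in Y\cap H}{\alpha d_i\leq\delta_i},\qquad W(Y,S):=c(Y)+d(Y\setminus S)-\delta(Y\setminus H)\geq0 .
\]
The pair $(Y,S)$ takes polynomially many values. With $s_i:=\Pr(i\in S)$, we have
\[
d_is_i\leq T,\qquad\sum_is_i\leq p,\qquad\E\,d(S)\leq qT,\qquad\E\,W(Y,S)=w^\top x .
\]
By Markov's inequality, for every vector $g\geq0$ some value of the pair satisfies
\begin{equation}
\label{eq:markov}
W(Y,S)\leq4w^\top x,\qquad d(S)\leq4qT,\qquad g(S)\leq4g^\top s .
\end{equation}
Such a value exists even with $3$ in place of the last $4$, so we only need to know $g$ approximately to find one.

\medskip
\noindent\textbf{(a) Cost of a list of pairs.} Consider pairs $(Y_j,S_j)$, $j\in[N]$, that satisfy the first inequality of~\eqref{eq:markov}. Let $N_i$ be the number of sets $S_j$ containing $i$, and let $T'\geq\max\{2T,\max_id_iN_i/N\}$. Define $x':=\frac1N\sum_j\chi^{Y_j}$. Set $\delta'_i:=\delta_i$ for $i\notin H$, and $\delta'_i:=d_iN_i/(Nx'_i)$ for $i\in H$, with $0/0=0$. Then $0\leq\delta'\leq d$ and $\delta'_ix'_i\leq T'$, and $(c+d-\delta')^\top x'$ is the average of the values $W(Y_j,S_j)$. Lemma~\ref{lem:cert} gives
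\begin{equation}
\label{eq:list}
\Phi(Q)\leq\Gamma T'+4w^\top x\qquad\text{for}\quad Q:=\set{i\in S_1\cup\dots\cup S_N}{d_i>T'}.
\end{equation}

\medskip
\noindent\textbf{(b) Length of the list.} For arbitrary deviations, set $\rho:=p$ and $D:=4qT$. For equal deviations, set $\rho:=1$ and let $D$ be the common deviation. In both cases, \eqref{eq:markov} implies $d_i\leq D$ for all $i\in S$. If $D<4\rho T$, we apply~\eqref{eq:list} to a single pair with $T'=4\rho T$. Then $Q=\emptyset$ and $\Phi(Q)\leq6\rho\,\LB_q$.

Otherwise, let $N:=\lfloor D/(4\rho T)\rfloor$, so that $4\rho T\leq D/N\leq8\rho T$. Any $N$ pairs satisfying~\eqref{eq:markov} lead to $|Q|\leq q$. Indeed, for arbitrary deviations $|S_j|\leq p$ and $N\leq q/p$, while for equal deviations $|S_j|\leq4qT/D$ and $N\leq D/(4T)$.

\medskip
\noindent\textbf{(c) Choice of the pairs.} Let $\beta:=\rho\ln(4p)>1$. We choose the pairs in turn, each satisfying~\eqref{eq:markov} for $g_i:=\beta^{d_iN_i/D}$, where $N_i$ counts the sets chosen so far. The potential $\Psi:=g^\top s$ is initially at most $p$. Since $\beta^u-1\leq\beta u$ for $u\in[0,1]$, one step increases it by at most
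\[
\sum_{i\in S}g_is_i\,\frac{\beta d_i}{D}\leq\frac{4\beta T}{D}\,\Psi\leq\frac{\ln(4p)}{N}\,\Psi .
\]
Hence $\Psi\leq4p^2$ throughout, and an item is only chosen while $g_i\leq4\Psi\leq(4p)^2$. At the end, we thus have
\[
\frac{d_iN_i}{D}\leq\ell:=1+\frac{2\ln(4p)}{\ln\beta}\qquad\forall i\in[n].
\]
We can take $T'=8\rho\ell T$ in~\eqref{eq:list}, and obtain $\Phi(Q)\leq12\rho\ell\,\LB_q$. Finally, $\ell=O(1)$ if $\rho=p$, and $\ell=O(\log p/\log\log p)$ if $\rho=1$.
\end{proof}

\subsection{Hardness of approximation}

All instances below have $c=0$ and $\Gamma=1$. The problem then asks for a small set $Q$ that contains a well-spread random solution.

\begin{lemma}
\label{lem:spread}
Let $c=0$, $\Gamma=1$ and $T>0$.
\begin{enumerate}
\item[i.] If a random solution $Y\subseteq Q$ satisfies $d_i\Pr(i\in Y)\leq T$ for all $i$, then $\Phi(Q)\leq T$.
\item[ii.] If $\Phi(Q)\leq T\leq d_{\min}/2$, then some random solution $Y\subseteq Q$ satisfies $d_i\Pr(i\in Y)\leq2T$ for all $i$.
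\end{enumerate}
\end{lemma}
\begin{proof}
The first claim is Lemma~\ref{lem:cert} with $\delta=d$. For the second, take an optimal plan for~\eqref{eq:plan}. By~\eqref{eq:ab}, $d_iy_i\leq t+b_i\leq\Phi(Q)$ for all $i\in Q$. The random variable $\theta+\sum_{i\in Y\setminus Q}\pluspart{d_i-\theta}$ has mean at most $\Phi(Q)$, and it is at least $d_{\min}$ whenever $Y\not\subseteq Q$. So $\Pr(Y\subseteq Q)\geq\frac12$, and we condition on this event.
\end{proof}

We reduce from \textsf{Label-Cover}. An instance consists of a simple $\Delta$-regular bipartite graph $(U,V,E)$ with $|U|=|V|=m$, and of a map $\pi_{uv}:[R]\to[R]$ for each edge $uv$, where $u\in U$ and $v\in V$. A labeling $\sigma:U\cup V\to[R]$ satisfies $uv$ if $\pi_{uv}(\sigma_u)=\sigma_v$. We use the following consequence of the PCP and parallel repetition theorems~\cite{ALMSS,Raz}. There is a constant $\gamma>0$ such that, for every fixed $R=7^j$, $j\geq1$, and $\Delta=15^j\leq R^2$, it is NP-hard to distinguish
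\begin{itemize}
\item \emph{yes-instances}, in which some labeling satisfies all edges, from
\item \emph{no-instances}, in which every labeling satisfies at most $R^{-\gamma}|E|$ edges.
\end{itemize}
This form is obtained from Feige's 3SAT-5~\cite{Fei} by cloning vertices to equalize the degrees, as in~\cite[Lemma~10]{LM}. By taking disjoint copies, we may assume that $m$ exceeds any given constant.

Given lists $A_v\subseteq[R]$ for $v\in U\cup V$, a \emph{match} is a pair $(uv,\sigma)$ such that $uv\in E$, $\sigma\in A_u$ and $\pi_{uv}(\sigma)\in A_v$. An edge is \emph{covered} if it has a match.

\begin{observation}
\label{obs:lists}
In a no-instance, at most $L^2R^{-\gamma}|E|$ matches lie on edges whose two lists have size at most $L$.
\end{observation}
\begin{proof}
Draw independently a uniform label from each nonempty list. Each such match is realized with probability at least $L^{-2}$, and realized matches lie on distinct satisfied edges.
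\end{proof}

The first reduction below uses cliques as shared resources, an idea of Chekuri and Khanna~\cite{CK}. The second one subsamples an instance with a much larger gap than needed, following Lee and Manurangsi~\cite{LM}. The third adapts the reductions for fixed-cost flows of~\cite{EKS,CCKK}.

\begin{theorem}
\label{thm:hard}
There is a constant $\epsilon>0$ such that the following hold, already for $c=0$ and $\Gamma=1$.
\begin{enumerate}
\item[i.] For every large enough fixed $p$, it is NP-hard to approximate~\eqref{eq:DDID} within $\epsilon\log p/\log\log p$ when the deviations are equal and $\Y$ is an explicit list of sets of size $p$.
\item[ii.] For every large enough fixed $p$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there is no polynomial-time $\epsilon p$-approximation when the deviations take at most two values and $\Y$ is an explicit list of sets of size at most $p$.
\item[iii.] It is NP-hard to approximate~\eqref{eq:DDID} within any constant when $\Y$ is the set of source-sink paths of an acyclic digraph.
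\end{enumerate}
\end{theorem}
\begin{proof}
Since $\Phi(Q)$ can be computed in polynomial time, it suffices to create a gap in $\OPT_q$.

\medskip
\noindent\textbf{i (equal deviations).} For an integer $L\geq2$, let $R$ be the smallest power of $7$ with $R^\gamma\geq L^3$. Take the largest $L$ for which $2R^{5L}\leq p$. Then $L=\Omega(\log p/\log\log p)$.

Call the pairs $(u,\sigma)\in U\times[R]$ \emph{nodes}. Two distinct nodes $(u,\sigma)$ and $(u',\sigma')$ \emph{conflict} if $u=u'$, or if $\pi_{uv}(\sigma)\neq\pi_{u'v}(\sigma')$ for some common neighbor $v$. A node conflicts with at most $\Delta^2R\leq R^5$ others. Create one item for each set of $L$ pairwise conflicting nodes. The solution associated with a node consists of the items that contain this node, of which there are at most $p/2$, completed to size $p$ with private items. Let $\Y$ be the list of these solutions, and set $d_i=1$ and $q:=pm$.

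In a yes-instance, the $m$ nodes of a satisfying labeling do not conflict, so their solutions are disjoint. Query their union and choose one of them uniformly. Lemma~\ref{lem:spread} gives $\OPT_q\leq1/m$.

In a no-instance, suppose that $|Q|\leq q$ and $\Phi(Q)\leq L/(16m)$. Lemma~\ref{lem:spread} gives a random solution within $Q$ that uses each item with probability at most $L/(8m)$. Because of the private items, $Q$ contains at most $2m$ solutions. Let $B$ be the set of nodes whose solutions have probability at least $1/(4m)$. Their total probability is at least $\frac12$, so $|B|\geq4m/L$. Moreover, $B$ does not contain $L$ pairwise conflicting nodes, since their item would be used with probability at least $L/(4m)$. The lists
\[
A_u:=\set{\sigma}{(u,\sigma)\in B},\qquad A_v:=\set{\pi_{uv}(\sigma)}{(u,\sigma)\in B,\ uv\in E}
\]
therefore have size less than $L$. They have $\Delta|B|\geq4|E|/L$ matches, while Observation~\ref{obs:lists} allows at most $|E|/L$. Hence $\OPT_q>L/(16m)$, and the gap is $L/16$.

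\medskip
\noindent\textbf{ii (arbitrary deviations).} Let $h:=\lfloor(p-1)/2\rfloor$ and $g:=\lceil12/\gamma\rceil$, and fix $R\geq16\cdot2^h4^g$. Draw $hm$ edges $u_jv_j$ of $E$, independently and uniformly. Let $M$ be the largest number of draws incident to one vertex. The number of draws at a given vertex has mean $h$ and variance at most $h$. By Chebyshev's inequality and a union bound, $M\leq m/2$ with probability $1-O(h/m)$.

Create an item of deviation $1$ for each $j\in[hm]$. For each $v\in U\cup V$ and $\sigma\in[R]$, create a bundle $B(v,\sigma)$ of $h$ items of deviation $1/M$. Set $q:=3hm$ and
\[
\Y:=\set{\{j\}\cup B(u_j,\sigma)\cup B(v_j,\pi_{u_jv_j}(\sigma))}{j\in[hm],\ \sigma\in[R]}.
\]

In a yes-instance, query all items $j$ and the $2m$ bundles of a satisfying labeling. Choosing $j$ uniformly, Lemma~\ref{lem:spread} gives $\OPT_q\leq1/(hm)$.

In a no-instance, fix lists of total size at most $3m$. At most $3mR^{-\gamma/3}$ lists have more than $R^{\gamma/3}$ labels, and their vertices meet a fraction at most $3R^{-\gamma/3}$ of $E$. With Observation~\ref{obs:lists}, a fraction at most $4R^{-\gamma/3}$ of $E$ is thus covered. There are $\sum_{j\leq3m}\binom{2mR}{j}\leq(2R)^{3m}$ choices for the lists. The probability that some choice covers at least $gm$ of the draws is therefore at most
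\[
(2R)^{3m}\,2^{hm}\bigl(4R^{-\gamma/3}\bigr)^{gm}\leq\Bigl(\frac{8\cdot2^h4^g}{R}\Bigr)^m\leq2^{-m}.
\]
Suppose that this does not happen, and that $M\leq m/2$, so that $d_{\min}\geq2/m$. A set $Q$ with $|Q|\leq q$ contains at most $3m$ full bundles, which define such lists. The solutions within $Q$ then involve fewer than $gm$ items $j$. Any random solution within $Q$ thus uses some item $j$ with probability greater than $1/(gm)$. By Lemma~\ref{lem:spread}, $\OPT_q>1/(2gm)$, and the gap is $h/(2g)=\Omega(p)$.

\medskip
\noindent\textbf{iii (paths).} Fix $L\geq1$, and fix $R$ with $R^\gamma>1600L^3$. Join the source to each $u\in U$ by an arc, and $u$ to each node $(u,\sigma)$, $\sigma\in[R]$, by a separate path of $\Delta$ arcs. Symmetrically, join each node $(v,\sigma)$ to $v\in V$ by a separate path of $\Delta$ arcs, and $v$ to the sink by an arc. All these arcs have deviation $1/\Delta$. For each $uv\in E$ and $\sigma\in[R]$, add a \emph{middle} arc of deviation $1$ from $(u,\sigma)$ to $(v,\pi_{uv}(\sigma))$. Set $q:=5\Delta m$.

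In a yes-instance, a satisfying labeling defines one source-sink path for each edge of $E$. These paths use $2m+3\Delta m\leq q$ arcs in total. Choosing one of them uniformly gives $\OPT_q\leq1/|E|$.

In a no-instance, suppose that $|Q|\leq q$ and $\Phi(Q)\leq L/|E|$. Lemma~\ref{lem:spread} gives a random path within $Q$ that visits each vertex of $U\cup V$ with probability at most $2L/m$, and each middle arc with probability at most $2L/|E|$. For $v\in U\cup V$, let $A_v$ consist of the labels whose path of $\Delta$ arcs lies in $Q$. These lists have total size at most $5m$. At most $m/(4L)$ vertices have more than $20L$ labels, so the random path avoids all of them with probability at least $\frac12$. In that event, its middle arc is one of at most $(20L)^2R^{-\gamma}|E|$ matches, by Observation~\ref{obs:lists}. This has probability at most $800L^3R^{-\gamma}<\frac12$, a contradiction. Hence $\OPT_q>L/|E|$, and the gap is $L$.
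\end{proof}

\begin{corollary}
Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Over easy-to-optimize sets whose solutions have at most $p$ items, the best polynomial-time ratio for~\eqref{eq:DDID} is $\Theta(p)$. With equal deviations it is $\Theta(\log p/\log\log p)$.
\end{corollary}
\begin{proof}
Combine Theorems~\ref{thm:general} and~\ref{thm:hard}, noting that an explicit list is easy-to-optimize.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ALMSS} S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy. Proof verification and the hardness of approximation problems. \emph{Journal of the ACM}, 45(3):501--555, 1998.

\bibitem{BS} D.~Bertsimas and M.~Sim. Robust discrete optimization and network flows. \emph{Mathematical Programming}, 98:49--71, 2003.

\bibitem{CCKK} D.~Chakrabarty, C.~Chekuri, S.~Khanna, and N.~Korula. Approximability of capacitated network design. arXiv:1009.5734, 2010.

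\bibitem{CK} C.~Chekuri and S.~Khanna. On multidimensional packing problems. \emph{SIAM Journal on Computing}, 33(4):837--851, 2004.

\bibitem{CGOP} X.~Chen, S.~German, J.~Omer, and M.~Poss. Robust decision-dependent information discovery is harder than robust optimization. arXiv:2611.32110, 2026.

\bibitem{CGP} X.~Chen, M.~Goerigk, and M.~Poss. The robust selection problem with information discovery. arXiv:2501.02510, 2025.

\bibitem{EKS} G.~Even, G.~Kortsarz, and W.~Slany. On network design problems: fixed cost flows and the covering Steiner problem. \emph{ACM Transactions on Algorithms}, 1(1):74--101, 2005.

\bibitem{Fei} U.~Feige. A threshold of $\ln n$ for approximating set cover. \emph{Journal of the ACM}, 45(4):634--652, 1998.

\bibitem{GJ} M.~R. Garey and D.~S. Johnson. \emph{Computers and Intractability}. Freeman, 1979.

\bibitem{GZ} F.~Grandoni and R.~Zenklusen. Optimization with more than one budget. arXiv:1002.2147, 2010.

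\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem{KS} Y.~Kawase and H.~Sumita. Randomized strategies for robust combinatorial optimization. arXiv:1805.07809, 2018.

\bibitem{LM} E.~Lee and P.~Manurangsi. Hardness of approximating bounded-degree Max 2-CSP and independent set on $k$-claw-free graphs. arXiv:2309.04099, 2023.

\bibitem{LV} J.-H. Lin and J.~S. Vitter. $\epsilon$-approximations with minimum packing constraint violation. In \emph{Proceedings of STOC}, pages 771--782, 1992.

\bibitem{MMS} N.~Megow, J.~Mei{\ss}ner, and M.~Skutella. Randomization helps computing a minimum spanning tree under uncertainty. \emph{SIAM Journal on Computing}, 46(4):1217--1240, 2017.

\bibitem{OPR} J.~Omer, M.~Poss, and M.~Rougier. Combinatorial robust optimization with decision-dependent information discovery and polyhedral uncertainty. \emph{Open Journal of Mathematical Optimization}, 5, article no.~5, 2024.

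\bibitem{PGDT} R.~Paradiso, A.~Georghiou, S.~Dabia, and D.~T\"onissen. Exact and approximate schemes for robust optimization problems with decision dependent information discovery. arXiv:2208.04115, 2022.

\bibitem{Pet} E.~Petrank. The hardness of approximation: gap location. \emph{Computational Complexity}, 4:133--157, 1994.

\bibitem{PKGH} M.~Poss, J.~Kurtz, M.~Goerigk, and D.~Henke. The complexity landscape of robust (integer) linear programming. arXiv:2608.21574, 2026.

\bibitem{Rag} P.~Raghavan. Probabilistic construction of deterministic algorithms: approximating packing integer programs. \emph{Journal of Computer and System Sciences}, 37(2):130--143, 1988.

\bibitem{Raz} R.~Raz. A parallel repetition theorem. \emph{SIAM Journal on Computing}, 27(3):763--803, 1998.

\bibitem{Sch} A.~Schrijver. \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.

\bibitem{VGY} P.~Vayanos, A.~Georghiou, and H.~Yu. Robust optimization with decision-dependent information discovery. arXiv:2004.08490, 2020.

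\end{thebibliography}

\end{document}
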